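\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Permutation-Invariant Networks for Values and Derivatives:\\ Optimal Rates at Nearly Minimal Latent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network that serves as the objective of a gradient method has to be accurate in its derivatives as well as its values.
For permutation-invariant objectives, Yang, Zou and He showed that a ReLU network can approximate values and gradients outside a set of small measure.
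Later work on sum-pooled networks (Deep Sets) gives either optimal rates for values only, or approximation of derivatives without rates at latent dimension $\binom{n+d}{d}$, for $n$ nodes in $\R^d$.
In this paper, we prove that a sum-pooled network with $P$ parameters approximates an invariant function of smoothness $s$ with error $O(P^{-2(s-j)/(nd)})$ in the derivatives of every order $j\le k<s$, with no exceptional set.
The activation may be GELU, a power of ReLU, or ReLU itself if $k=1$. For the last two, the rate is optimal even if a third of the domain may be discarded.
For gradients, latent dimension $2nd+1$ suffices.
For general $k$, we find an explicit lower bound $J$ on the latent dimension and attain the rate within $nd+1$ of it. For fixed $2\le k<n$, the minimal dimension is thus asymptotic to $\lfloor n/k\rfloor d^k/k!$ as $d\to\infty$.
We also approximate the non-smooth max-flow of a relay network and its gradient, with an exponent independent of the number of relays.
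\end{abstract}

\section{Introduction}
Many objectives, from the throughput of a wireless network to the energy of a particle system, depend on the locations of $n$ interchangeable nodes. One way to optimize such an objective is to fit a permutation-invariant neural network to it and move the nodes along the gradients of that network. This makes sense only if a network of reasonable size can reproduce the derivatives of the objective.

Yang, Zou and He \cite[Proposition 4.1]{yzh} gave a guarantee of this kind. If $f:[0,1]^n\to\R$ is permutation invariant and has a Lipschitz gradient, then some invariant ReLU network is $\epsilon$-close to $f$ in value and gradient outside a set of measure less than $\delta$. Their statement does not bound the size of the network. Their proof obtains invariance by averaging over all $n!$ orderings, whereas practical models sum a few features over the nodes. For sum-pooled models, Siegel \emph{et al.} \cite{shlsd} have since obtained optimal rates for the values of functions of smoothness at most one, and left higher smoothness to future work. Ganguly, Tran and Sarkar \cite{gts} approximate derivatives of any order, but use $\binom{n+d}{d}$ pooled features and give no rate.

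In this work, we determine how many parameters and how many pooled features are needed for derivatives. The difficulty lies at configurations in which several nodes coincide, since a smooth pooled map cannot be smoothly inverted there. Our contributions are the following.
\begin{enumerate}
\item We construct sum-pooled networks with $P$ parameters and error $O(P^{-2(s-j)/(nd)})$ in all derivatives of order $j\le k$, on the whole domain. The encoder has $O(\log P)$ parameters and does not depend on the target. For ReLU and its powers, we prove a matching lower bound.
\item We determine the latent dimension needed for $k$ derivatives up to an additive $nd+1$. This is always sharp up to a factor of about two, and is asymptotically sharp as $d\to\infty$ if $k\ge2$. For $k<n$, the lower bound holds even when the encoder is tailored to the target.
\item We treat the max-flow objective of \cite{yzh}, which in general does not have a Lipschitz gradient.
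\end{enumerate}
In the setting of \cite[Proposition 4.1]{yzh}, the answer is complete: the exceptional set can be removed, the minimal latent dimension is $n$, and the optimal number of parameters is $\Theta(\epsilon^{-n/2})$.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:theory} states the results and analyzes coinciding nodes. The networks are built in Section~\ref{sec:method}. Section~\ref{sec:opt} contains the lower bounds and the application, and Section~\ref{sec:conclusion} discusses limitations.

\section{Related Works}\label{sec:related}
\subsection{Approximation of Invariant Functions}
Sum-pooled networks were introduced in \cite{zaheer}. The closest quantitative result is \cite{shlsd}, where about $\epsilon^{-nd/(2\alpha)}$ ReLU parameters give uniform error $\epsilon$ for $\alpha$-H\"older targets with $\alpha\le1$. Symmetric functions of mixed smoothness are approximated through symmetrized sparse grids in \cite{lmxy}. The closest result on derivatives is \cite{gts}, which approximates the target by an invariant polynomial and pools all monomials of degree at most $n$.

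\subsection{Latent Dimension}
For values alone, latent dimension $n$ is necessary and sufficient when $d=1$ \cite{wagstaff}. In general, $2nd+1$ is sufficient \cite{dg} and $d(n-1)$ is necessary \cite{sns}. The upper bound rests on separating orbits, which does not control the regularity of the decoder \cite{ccl}. We select our encoder by the dimension count of \cite{dg}, extended from pairs of configurations to Taylor expansions. Our decoding lemma is an invariant, semialgebraic analogue of Nachbin's density theorem \cite{nachbin}. Its device of cutting off a function where its derivatives vanish goes back to Whitney \cite{whitney}.

\subsection{Approximation of Derivatives}
Without an invariance constraint, ReLU rates in $W^{1,\infty}$ were proved in \cite{gkp} and made nearly optimal in \cite{yyx}. Higher derivatives are treated in \cite{ywyx}. From this literature we take partitions of unity on shifted grids and lower bounds by VC-dimension. We also use the squaring network of \cite{yarotsky}, bit extraction \cite{bmm}, the emulation of one activation by another \cite{zlz}, and the optimal rate for values \cite{siegel}.

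\section{Problem Formulation and a Na\"{i}ve Solution}\label{sec:problem}
\subsection{Problem Formulation}
Let $n\ge2$, $d\ge1$, $N=nd$ and $K=[0,1]^N$. A configuration is a point $x=(\xi_1,\dots,\xi_n)\in\R^N$ with $\xi_i\in\R^d$. The symmetric group $G$ permutes the nodes $\xi_i$, and $\Sym u(x)=\frac1{n!}\sum_{\pi\in G}u(\pi x)$. We write
\[
\norm{u}_{j,\Omega}=\max_{|\alpha|\le j}\norm{\partial^\alpha u}_{L^\infty(\Omega)},\qquad \norm{u}_j=\norm{u}_{j,K}.
\]
Fix an integer $k\ge1$ and a real $s>k$, and put $p=\lceil s\rceil-1$. The class $\F^s$ consists of the invariant $f\in C^p(K)$ with $\norm{f}_p\le1$ whose derivatives of order $p$ are $(s-p)$-H\"older with constant $1$. Up to scaling, \cite[Proposition 4.1]{yzh} concerns $d=k=1$ and $s=2$.

We call three activations \emph{admissible}: RePU, $t\mapsto\max\{t,0\}^{k+1}$; GELU, $t\mapsto t\,\mathsf N(t)$, where $\mathsf N$ is the standard normal distribution function; and, if $k=1$, ReLU. Networks are fully connected, with an affine output layer, and all weights and biases count as parameters. A \emph{pooled network} of latent dimension $m$ is a function
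\begin{equation}\label{eq:pool}
g=\rho\circ\Phi,\qquad \Phi(x)=\sum_{i=1}^n\phi(\xi_i),
\end{equation}
whose encoder $\phi:\R^d\to\R^m$ and decoder $\rho:\R^m\to\R$ are networks. It is a special case of the architecture in \cite{yzh}, which consists of GraphConv layers, global addition pooling and dense layers: one allows biases and sets the neighbor weights to zero.

\begin{problem}
How large must the number of parameters and the latent dimension be for pooled networks to approximate every $f\in\F^s$ in $\norm{\cdot}_k$ to a given accuracy?
\end{problem}

Constants $c,C$, and those implied by $O(\cdot)$, may depend on $n,d,k,s$ and on objects declared fixed. They do not depend on the accuracy or on $f\in\F^s$.

\subsection{Na\"{i}ve Approach: Recovering the Nodes}
One could choose $\Phi$ injective up to permutations, recover the nodes from $z=\Phi(x)$, and feed them to an ordinary network. However, the recovery map is singular. For $n=2$, $d=1$ and $\phi(\xi)=(\xi,\xi^2)$, we have $|\xi_1-\xi_2|=(2z_2-z_1^2)^{1/2}$. Thus the $C^1$ function $|\xi_1-\xi_2|^{3/2}$ has no exact Lipschitz decoder. Theorem~\ref{thm:latent} below shows that for higher derivatives, injectivity is not enough even for approximation. We will use recovered nodes only to select the grid values of the target that are relevant to $z$. The derivatives will be carried by smooth weights in the latent space.

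\section{Theoretic Basis}\label{sec:theory}
\subsection{Main Results}
Define
\begin{equation}\label{eq:J}
D_j=\binom{d+j}{j}-1,\qquad J=\Big\lfloor\frac nk\Big\rfloor D_k+D_{n\bmod k},\qquad m^*=\min\{J+N+1,\;D_n\}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix an admissible activation. For every sufficiently large $P$, there is an encoder with $m^*$ outputs and $O(\log P)$ parameters with the following property. For each $f\in\F^s$, there is a decoder such that the pooled network $g$ has at most $P$ parameters and
\begin{equation}\label{eq:rate}
\norm{f-g}_j\le CP^{-2(s-j)/N}\qquad\text{for all } j=0,\dots,k.
\end{equation}
\end{theorem}
For GELU and RePU, these bounds hold at every point of $K$. For ReLU, the value bound holds at every point and the gradient bound holds on every linear piece of $g$.

\begin{theorem}\label{thm:latent}
Consider functions \eqref{eq:pool} with $m<J$, where $\phi$ and $\rho$ are arbitrary $C^k$ maps, or arbitrary locally Lipschitz maps if $k=1$. There is $c>0$ such that the following hold.
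\begin{enumerate}
\item[(a)] If $k<n$, there is a single polynomial $f\in\F^s$ with $\norm{f-\rho\circ\Phi}_k\ge c$ for all $\phi$ and $\rho$.
\item[(b)] If $k\ge n$, then for each $\phi$ there is $f\in\F^s$ with $\norm{f-\rho\circ\Phi}_k\ge c$ for all $\rho$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:size}
Let the activation be RePU, or ReLU with $k=1$, and let $0\le j\le k$. For every $P\ge1$, there is $f\in\F^s$ such that every ordinary or pooled network $g$ with at most $P$ parameters satisfies
$|\partial_1^j(f-g)|\ge cP^{-2(s-j)/N}$
on a subset of $K$ of measure greater than $1/3$.
\end{theorem}

If $d=1$ or $k\ge n$, then $m^*=J$, so the latent dimension in Theorem~\ref{thm:main} is exactly minimal. If $k=1$, then $J=N$ and $m^*\le2N+1$. Lemma~\ref{lem:jets} below gives $J\ge N$ in all cases, and $J\ge\lfloor n/2\rfloor D_2\ge N(d+3)/6$ if $k\ge2$. Hence
\[
m^*\le2J+1,\qquad\text{and}\qquad m^*\le\Big(1+\frac9{d+3}\Big)J\quad\text{if }k\ge2 .
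\]
For $100$ nodes in $\R^3$, we need $601$ features for gradients and $751$ for Hessians, against lower bounds of $300$ and $450$. The count in \cite{gts} is $176{,}851$.

The proofs use four standard facts on semialgebraic sets, that is, finite Boolean combinations of sets $\{\Pi>0\}$ with $\Pi$ a polynomial \cite{bcr,vdd}. A map is semialgebraic if its graph is.
\begin{enumerate}
\item[(S1)] A set defined from semialgebraic sets by a first-order formula over $\R$ is semialgebraic. This covers derivatives, nearest points, and bounds on $C^j$ norms in semialgebraic families.
\item[(S2)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S3)] A semialgebraic function $A:(0,h_0)\to\R$ satisfies $|A(h)|\le h^{-c}$ for some $c$ and all small $h$.
\item[(S4)] Dimension does not increase under semialgebraic maps or closure. If all fibers of a semialgebraic set over $\R^l$ have dimension at most $e$, the set has dimension at most $l+e$.
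\end{enumerate}

\subsection{Derivatives at Coinciding Nodes}
Suppose that the nodes of $x$ occupy distinct locations $y_1,\dots,y_\ell$. Let $I_a$ be the set of indices of the nodes at $y_a$, and let $\lambda_a=|I_a|$. The stabilizer $G_x$ permutes each cluster $I_a$. The \emph{jet} of a function at $x$ is its Taylor polynomial of degree $k$ in the displacements $\eta_1,\dots,\eta_n\in\R^d$. Jets are multiplied by discarding terms of degree greater than $k$.

Let $\mathcal J_x$ be the algebra of $G_x$-invariant jets, and let $\mm_x$ be the ideal of those without constant term. Both depend only on the clusters. For an invariant $C^k$ function $u$, let $[u]_x\in\mm_x/\mm_x^2$ be the class of the jet of $u-u(x)$. Put $\mu_{a,\alpha}=\sum_{i\in I_a}\eta_i^\alpha$. For a scalar function $\varphi$ on $\R^d$,
\begin{equation}\label{eq:class}
\Big[\sum_i\varphi(\xi_i)\Big]_x=\sum_{a=1}^\ell\sum_{1\le|\alpha|\le k}\frac{\partial^\alpha\varphi(y_a)}{\alpha!}\,\mu_{a,\alpha}\pmod{\mm_x^2}.
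\end{equation}
We use Weyl's theorem \cite{weyl} that the permutation-invariant polynomials in $\lambda$ vectors are generated by the power sums of degree at most $\lambda$. We also use Hermite interpolation: derivatives up to order $j$ can be prescribed at $l$ distinct points by a polynomial of degree less than $l(j+1)$.

\begin{lemma}\label{lem:jets}
The $\mu_{a,\alpha}$ with $1\le|\alpha|\le\min\{k,\lambda_a\}$ form a basis of $\mm_x/\mm_x^2$. The dimension $\sum_aD_{\min\{k,\lambda_a\}}$ of this space is at most $J$. Equality holds if there are $\lfloor n/k\rfloor$ clusters of size $k$ and the remaining nodes, if any, form one cluster.
\end{lemma}
\begin{proof}
These elements span by Weyl's theorem, applied to each cluster. For independence, fix $a$, an integer $1\le j\le\min\{k,\lambda_a\}$ and $w\in\R^d$. Substitute $te^{2\pi\mathrm il/j}w$, $l=1,\dots,j$, for $j$ of the displacements in $I_a$, and zero for all others. Multiplying $t$ by $e^{2\pi\mathrm i/j}$ permutes these displacements, so each invariant jet becomes a polynomial in $t^j$. The coefficient of $t^j$ is therefore a linear functional vanishing on $\mm_x^2$. It sends $\mu_{a',\alpha}$ to $jw^\alpha$ if $a'=a$ and $|\alpha|=j$, and to zero otherwise. Since $w$ is arbitrary, independence follows.

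The increment $D_j-D_{j-1}$ counts the monomials of degree $j$, so it is positive and nondecreasing in $j$. Hence the dimension does not decrease when we split $k$ nodes off a larger cluster. Nor does it decrease when, given two clusters of size less than $k$, we move a node from the smaller to the larger. These moves lead to the stated pattern.
\end{proof}

\begin{lemma}\label{lem:encoder}
There is a polynomial map $\phi:\R^d\to\R^{m^*}$ whose pooled map $\Phi$ has the following properties.
\begin{enumerate}
\item[(E1)] $\Phi(x)=\Phi(x')$ only if $x'\in Gx$.
\item[(E2)] For every $x$, each element of $\mathcal J_x$ is the jet of $\Pi(\Phi(\cdot)-\Phi(x))$ for a polynomial $\Pi$ of degree at most $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $m=J+N+1$, so that $m>2N$. Let $\mathcal V$ be the space of polynomials on $\R^d$ of degree at most $n(k+1)$. If $x'\notin Gx$, interpolation shows that $\varphi\mapsto\sum_i\varphi(\xi_i)-\sum_i\varphi(\xi_i')$ is a nonzero functional on $\mathcal V$. So the $\phi\in\mathcal V^m$ with $\Phi(x)=\Phi(x')$ form a subspace of codimension $m$. By (S4), those violating (E1) for some pair have codimension at least $m-2N>0$.

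For fixed $x$, the map $\mathcal V\to\mm_x/\mm_x^2$ in \eqref{eq:class} is onto, again by interpolation. Among $l\times m$ matrices with $l\le m$, those of rank less than $l$ have codimension $m-l+1$. Thus the $\phi$ for which $[\Phi_1]_x,\dots,[\Phi_m]_x$ fail to span have codimension at least $m-J+1>N$. For each of the finitely many partitions into clusters, this failure is a semialgebraic condition on $(x,\phi)$. By (S4), almost every $\phi$ satisfies (E1) and gives spanning classes at all $x$. Products of $j$ of the jets of $\Phi_i-\Phi_i(x)$ then span $\mm_x^j/\mm_x^{j+1}$. Since $\mm_x^{k+1}=0$, (E2) follows.

For dimension $D_n$, take all monomials of degrees $1,\dots,n$. By Weyl's theorem, the pooled map constructed above is a polynomial function of this one. So this one also satisfies (E1) and, after truncating $\Pi$ at degree $k$, (E2).
\end{proof}

From now until the end of Section~\ref{sec:method}, we fix this $\phi$ and $\Phi$ and put $m=m^*$.

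\subsection{A Semialgebraic Decoder}
Let $M=(n+1)k+1$. Fix a nondecreasing $C^M$ function $\theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is a polynomial on $[0,1]$. Let $\mathcal B$ be the space of invariant $C^M$ functions supported in $K_1=[-1,2]^N$, with norm $\norm{\cdot}_{M,\R^N}$.

The next lemma decodes such functions to any accuracy by one formula in which only $2n$ radii vary. Through (S3), this will give polynomial bounds on the decoder.

\begin{lemma}\label{lem:decoder}
There are maps $R_{\mathbf r}$, $\mathbf r\in(0,1)^{2n}$, from $\mathcal B$ to functions on $\R^m$, with the following properties.
\begin{enumerate}
\item[(i)] If $u_\omega\in\mathcal B$ and $u_\omega(x)$ is semialgebraic in $(\omega,x)$, then $(R_{\mathbf r}u_\omega)(z)$ is semialgebraic in $(\mathbf r,\omega,z)$.
\item[(ii)] For each $\delta>0$, there is $\mathbf r$ such that $R_{\mathbf r}$ is a bounded linear map into $C^{k+1}(\R^m)$ with norm $\norm{\cdot}_{k+1,\R^m}$, the support of $R_{\mathbf r}u$ lies within distance $\delta$ of $\Phi(\supp u)$, and
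\[
\norm{u-(R_{\mathbf r}u)\circ\Phi}_k\le\delta\norm{u}_{M,\R^N}\qquad(u\in\mathcal B).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U=(-2,3)^N$, and let $Z_\ell$ be the set of configurations with at most $\ell$ distinct locations. It is a finite union of linear subspaces, one for each partition of the nodes into $\ell$ blocks. In particular, $Z_0=\emptyset$ and $Z_n=\R^N$.

Starting from $u_0=u$ and $E_0=K_1$, we construct invariant residuals $u_\ell$, using two radii $r_\ell,t_\ell$ at stage $\ell$. The induction hypothesis is that $u\mapsto u_\ell$ is bounded and linear into $C^{M-\ell k}(\R^N)$, and that $u_\ell$ is supported in a compact invariant set $E_\ell\subset U\setminus Z_\ell$ independent of $u$. Assume this for $\ell-1$, where $1\le\ell\le n$.

\emph{Step 1: the stratum.} Let $S=U\cap(Z_\ell\setminus Z_{\ell-1})$. Near $y\in S$, this set coincides with the subspace of configurations that are constant on each cluster of $y$, and the clusters do not change. By (E2), applied to the $\mu_{a,\alpha}$ with $|\alpha|=1$, a vector in the kernel of $D\Phi(y)$ sums to zero on each cluster. Hence $\Phi|_S$ is an immersion.

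By (E1) and compactness, $\Phi$ induces a homeomorphism from $\overline U/G$ onto its image. Since $S$ is invariant, the map $\Phi:S\to\Sigma:=\Phi(S)$ is open. Thus $\Sigma$ is an embedded smooth submanifold of $\R^m$, and this map is a local diffeomorphism. By the tubular neighborhood theorem, every $z$ in some open neighborhood of $\Sigma$ has a unique nearest point $\nu(z)\in\Sigma$, depending smoothly on $z$.

\emph{Step 2: matching jets.} For $y\in S$, let $T_y$ send a polynomial $\Pi$ of degree at most $k$ to the jet of $\Pi(\Phi(\cdot)-\Phi(y))$ at $y$. By (E2), its range is $\mathcal J_y$. Its rank is therefore locally constant on $S$, and its pseudoinverse is smooth in $y$. Let $\Pi_y$ be the polynomial of least Euclidean coefficient norm that $T_y$ sends to the jet of $u_{\ell-1}$. It is linear in $u_{\ell-1}$ and $C^{M-\ell k}$ in $y$. By invariance, the equations at $y$ and $\pi y$ have the same solutions, so $\Pi_{\pi y}=\Pi_y$. We may thus define
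\begin{equation}\label{eq:rhol}
\rho_\ell(z)=\Big(1-\theta\big(|z-\nu(z)|^2/r_\ell^2-1\big)\Big)\,\Pi_y\big(z-\nu(z)\big),\qquad \Phi(y)=\nu(z),
\end{equation}
whenever $z$ has a unique nearest point $\nu(z)$ in $\Sigma$, and $\rho_\ell(z)=0$ otherwise.

Since $\Pi_y=0$ for $y\notin\supp u_{\ell-1}$, the support of $\rho_\ell$ lies within $2r_\ell$ of $\Phi(Z_\ell\cap\supp u_{\ell-1})$. The latter set is contained in the compact subset $\Sigma_0=\Phi(Z_\ell\cap E_{\ell-1})$ of $\Sigma$. By (E1), $\Sigma_0$ is disjoint from the compact set $\Phi(\partial U\cup(\overline U\cap Z_{\ell-1}))$. Choose $r_\ell\le\delta/(2n)$ so small that the closed $2r_\ell$-neighborhood of $\Sigma_0$ misses this set and lies in the tubular neighborhood. Then $u\mapsto\rho_\ell$ is bounded and linear into $C^{M-\ell k}(\R^m)$. Moreover, the function
\[
e_\ell=u_{\ell-1}-\rho_\ell\circ\Phi\quad\text{on }U
\]
is supported in a compact subset of $U\setminus Z_{\ell-1}$ independent of $u$. Extend it by zero.

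We claim that the jet of $e_\ell$ vanishes at every $y_0\in Z_\ell$. If $y_0\notin S$, then $e_\ell=0$ near $y_0$. If $y_0\in S$, then for $x$ near $y_0$ we can write $\nu(\Phi(x))=\Phi(y(x))$, with $y(x)\in S$ smooth and $y(y_0)=y_0$. The first factor in \eqref{eq:rhol} equals $1$ there. By the choice of $\Pi_y$ and Taylor's theorem,
\[
e_\ell(x)=u_{\ell-1}(x)-\Pi_{y(x)}\big(\Phi(x)-\Phi(y(x))\big)=O(|x-y(x)|^{k+1})=O(|x-y_0|^{k+1}),
\]
which proves the claim.

\emph{Step 3: cutting off.} Put $u_\ell=\chi e_\ell$, where
\[
\chi(x)=\prod_V\theta\big(\dist(x,V)^2/t_\ell^2-1\big)
\]
and $V$ runs over the subspaces forming $Z_\ell$. The function $\chi$ is invariant and vanishes within distance $t_\ell$ of $Z_\ell$, so the induction hypothesis holds for $\ell$. Also, $1-\chi$ is supported within $2t_\ell$ of $Z_\ell$, and its derivatives of order $j$ are $O(t_\ell^{-j})$. On that support, the claim gives $|\partial^\alpha e_\ell|\le Ct_\ell^{k+1-|\alpha|}\norm{e_\ell}_{k+1,\R^N}$ for $|\alpha|\le k$. Since $M-\ell k\ge k+1$, Leibniz's rule yields
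\[
\norm{e_\ell-u_\ell}_k\le Ct_\ell\norm{e_\ell}_{k+1,\R^N}\le\frac\delta n\norm{u}_{M,\R^N}
\]
once $t_\ell$ is small in terms of $\delta$ and the radii chosen before it.

Set $R_{\mathbf r}u=\sum_\ell\rho_\ell$. As $E_n=\emptyset$, we have $u_n=0$, and so $u-(R_{\mathbf r}u)\circ\Phi=\sum_\ell(e_\ell-u_\ell)$ on $U$. Both $\supp\rho_\ell$ and $\Phi(\supp u_\ell)$ lie within $2r_\ell$ of $\Phi(\supp u_{\ell-1})$. This proves (ii).

For arbitrary $\mathbf r$, use the same formulas, with the value zero wherever a required derivative or solution does not exist or is ambiguous. The sets $E_\ell$ enter only the choice of the radii. The formulas themselves are finitely many first-order definitions in terms of $u$, $\mathbf r$, $\Phi$ and $\theta$. Hence (S1) gives (i).
\end{proof}

\section{Proposed Construction}\label{sec:method}
\subsection{Network Components}
We begin with three standard constructions.

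\emph{(N1) RePU networks represent every polynomial and $\theta$ exactly. Every ReLU network is a locally uniform limit of RePU networks of the same depth and $k+1$ times the width.}
Indeed, let $\sigma$ be RePU. Then $t^{k+1}=\sigma(t)+(-1)^{k+1}\sigma(-t)$, and the span of the translates of $t^{k+1}$ contains $t$ and $t^2$. This gives products. Next, $\theta(t)=\sigma(t)\Pi_0(t)+\sigma(t-1)\Pi_1(t)$ for suitable polynomials $\Pi_0,\Pi_1$. Finally, the $k$-th difference quotients of $\sigma/(k+1)!$ converge uniformly to ReLU.

\emph{(N2) For a fixed polynomial on $\R^l$ and an integer $b\ge1$, there is a ReLU network of width $O(1)$ and depth $O(b)$ that is within $2^{-b}$ of it in $W^{1,\infty}([-2^b,2^b]^l)$ and is exact at the points of $2^{-b}\Z^l$ in this cube.}
Indeed, after rescaling, the squaring network of \cite{yarotsky} computes the piecewise linear interpolant of $t^2$ on $[-2^{b'},2^{b'}]$ with mesh $2^{-b'}$, using depth $O(b')$. Its error in $W^{1,\infty}$ is at most $2^{-b'}$. Form each monomial by repeated use of $2tt'=(t+t')^2-t^2-t'^2$, with $b'$ a large multiple of $b$.

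\emph{(N3) Every RePU network is a limit, in $C^k$ on compact sets, of GELU networks whose width and depth are larger by constant factors.}
Indeed, let $\sigma$ be GELU. Then $\sigma(t)-\sigma(-t)=t$, and $(\sigma(\lambda t)+\sigma(-\lambda t))/(\lambda^2\sigma''(0))\to t^2$ with all derivatives as $\lambda\to0$. So products are limits of networks of fixed size. Moreover,
\[
t^k\sigma(\lambda t)/\lambda-\max\{t,0\}^{k+1}=\lambda^{-k-1}E(\lambda t),\qquad E(t)=t^{k+1}\big(\mathsf N(t)-\mathbf 1_{t>0}\big).
\]
Since $E$ has $k$ bounded continuous derivatives, this tends to zero in $C^k$ as $\lambda\to\infty$. Now replace each neuron and use the continuity of composition in $C^k$.

We also need to evaluate semialgebraic functions at grid points, which can be done by bisection.

\begin{lemma}\label{lem:bisect}
Fix a semialgebraic function $w$ on a subset of $\R^l$, not necessarily continuous. For integers $1\le b'\le b$, some ReLU network of width $O(1)$ and depth $O(b^2)$ returns $2^{-b'}\lfloor2^{b'}w(z)\rfloor$ at every $z\in2^{-b}\Z^l$ in the domain with $|z|_\infty\le2^b$ and $|w(z)|<2^b$.
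\end{lemma}
\begin{proof}
Start with $t=-2^b$. For $i=b,b-1,\dots,-b'$, add $2^i$ to $t$ if $w(z)\ge t+2^i$. By (S1), this test is a fixed Boolean combination of conditions $\Pi(z,t+2^i)>0$. By (N2), each of these polynomials is evaluated exactly with depth $O(b)$. Only finitely many inputs occur, so a sufficiently steep ramp of two neurons decides each condition exactly. The Boolean combination takes $O(1)$ further neurons.
\end{proof}

\subsection{From Values to Derivatives}
In any dimension, let $\psi(t)=\prod_i(\theta(t_i+1)-\theta(t_i))$. This function is supported in $\{|t|_\infty\le1\}$, and its integer translates sum to $1$. Let $\Lambda_\gamma$, $\gamma\in\{0,\dots,p\}^N$, be the tensor-product Lagrange polynomials for the nodes $\{0,\dots,p\}^N$. For $0<h\le1/p$, let $v^\circ$ be the point of $[0,1-ph]^N$ nearest to $v$, and put
\[
B_{h,v,\gamma}(x)=\psi\Big(\frac{x-v}h\Big)\Lambda_\gamma\Big(\frac{x-v^\circ}h\Big).
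\]
If $1/h$ is an integer, let $\Gamma_h=K\cap h\Z^N$ and define
\[
Q_hF=\sum_{v\in\Gamma_h}\sum_\gamma F(v^\circ+h\gamma)B_{h,v,\gamma}.
\]
On $K$, the operator $Q_h$ reproduces every polynomial $\Pi$ of degree at most $p$, and only $O(1)$ terms are active at any point. Therefore, for $x\in K$ and $|\alpha|\le k$,
\begin{equation}\label{eq:quasi}
|\partial^\alpha(Q_hF-\Pi)(x)|\le Ch^{-|\alpha|}\max\big\{|F(v)-\Pi(v)|:v\in\Gamma_h,\ |v-x|_\infty\le(p+1)h\big\}.
\end{equation}
The next lemma implements such an operator in the latent space. It uses shifted grids, as in \cite{yyx,ywyx}. Fix a cube $\Omega=[-R,R]^m$ containing the $1$-neighborhood of $\Phi(K)$, and let $\Omega'=[-R-k-2,R+k+2]^m$.

\begin{lemma}\label{lem:smooth}
Let $u\in C^{k+1}(\R^m)$ with $\norm{u}_{k+1,\R^m}\le1$, and let $\tau=2^{-b}$ for an integer $b\ge1$. Suppose that a ReLU network $H$ of width $W$ and depth $L$ satisfies $|H-u|\le\tau^{k+1}$ on $\Omega'\cap\tau\Z^m$. Then, for each admissible activation, there is a network $\rho$ of width $O(W)$ and depth $O(L+b^2)$ with $\norm{\rho-u}_{k,\Omega}\le C\tau$.
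\end{lemma}
\begin{proof}
By (N3), it suffices to treat ReLU and RePU. For RePU, use (N1) to replace $H$ by a RePU network, at most doubling the error on the grid. Write $t=z/\tau$. In this proof, $\Lambda_\gamma$ denotes the Lagrange basis for $\{0,\dots,k\}^m$. Consider
\[
\tilde u(z)=\sum_{v\in\Z^m}\sum_\gamma H(\tau(v+\gamma))\,\psi(t-v)\Lambda_\gamma(t-v).
\]
The argument for \eqref{eq:quasi}, with $\Pi$ the Taylor polynomial of $u$ of degree $k$ at $z$, gives $\norm{\tilde u-u}_{k,\Omega}\le C\tau$. Split the sum into $O(1)$ parts, by fixing $\gamma$ and a residue class $v\in e+4\Z^m$. It suffices to implement one part.

Let $\Delta_i=\dist(t_i,e_i+4\Z)$. Let $\vartheta=\theta$ for RePU, and $\vartheta(t)=\min\{1,\max\{t,0\}\}$ for ReLU. We build two networks of width $O(1)$ and depth $O(b)$, valid for $z\in\Omega$.

The first returns the nearest point $q_i\in e_i+4\Z$ whenever $\Delta_i\le3/2$. After a translation, this point is $4j$ with $0\le j<2^{b'}$ and $b'=b+O(1)$. The leading bit of $j$ is $\vartheta(t_i-2^{b'+1}+5/2)$. Subtract $2^{b'+1}$ times this bit from $t_i$, and repeat with $b'-1$.

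The second is the gate $\chi_i=\vartheta(11/2-4\tilde\Delta_i)$, where $\tilde\Delta_i$ is a network within $1/8$ of $\Delta_i$. Such a network exists by (N1), since the triangle wave $\Delta_i$ is a composition of $O(b)$ affine maps and absolute values. We have $\chi_i=1$ if $\Delta_i\le1$, and $\chi_i=0$ if $\Delta_i\ge3/2$.

For RePU, put $Y=H(\tau(q+\gamma))\prod_i\chi_i$. For ReLU, let $Y$ be $H(\tau(q+\gamma))$ clipped to $[-2\chi,2\chi]$, where $\chi=\min_i\chi_i$. In both cases, the part under consideration equals
\begin{equation}\label{eq:part}
\psi(t-q)\Lambda_\gamma(t-q)\,Y .
\end{equation}
Indeed, if some $\Delta_i\ge3/2$, both vanish. Otherwise $q$ is the nearest lattice point, and all gates equal $1$ wherever $\psi(t-q)\ne0$. The clipping has no effect there, since $|H|\le2$ on the grid.

For RePU, (N1) computes \eqref{eq:part} exactly. For ReLU, \eqref{eq:part} is a fixed polynomial in $Y$, $t_i-q_i$, $\vartheta(t_i-q_i)$ and $\vartheta(t_i-q_i+1)$. On $\{\chi>0\}$, the value $H(\tau(q+\gamma))$ is locally constant, and elsewhere $Y=0$. So $Y$ is $O(2^b)$-Lipschitz in $z$, whatever the weights of $H$. Each bit extraction step has Lipschitz constant $O(2^b)$. Thus all arguments of the polynomial have values and Lipschitz constants at most $2^{O(b^2)}$. By (N2), a further depth $O(b^2)$ computes \eqref{eq:part} within $\tau$ in $W^{1,\infty}(\Omega)$.
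\end{proof}

\subsection{The Pooled Network}
We now convert an ordinary network into a pooled one. Only its grid values are used, so it need not be invariant or have meaningful derivatives.

\begin{proposition}\label{prop:transfer}
Fix an admissible activation and an integer $\kappa\ge1$. For every sufficiently large integer $b$, with $h=2^{-b}$, there is an encoder $\phi_h:\R^d\to\R^{m^*}$ of width $O(1)$ and depth $O(b)$ with the following property. For every ReLU network $F$ on $\R^N$ of width $W$ and depth $L$, there is a decoder of width $O(W)$ and depth $O(L+b^2)$ such that the pooled network $g$ satisfies
\[
\norm{g-\Sym Q_hF}_k\le h^\kappa\max_{\Gamma_h}|F| .
\]
\end{proposition}
\begin{proof}
By scaling, assume $\max_{\Gamma_h}|F|=1$; the case where this maximum vanishes is trivial.

\emph{Step 1: decoding the basis functions.} The functions $\beta_{h,v,\gamma}=\Sym B_{h,v,\gamma}$, with real parameters $h\in(0,1/p]$ and $v\in K$, form a semialgebraic family in $\mathcal B$. For fixed $h$, their norms are bounded uniformly in $v$. By (S2), fix a semialgebraic map $\hat x:\R^m\to K_1$ such that $\hat x(z)$ minimizes $|\Phi(x)-z|$ over $K_1$.

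For each $h$, there are $\mathbf r$ and $A$ such that the functions $\rho_{h,v,\gamma}=R_{\mathbf r}\beta_{h,v,\gamma}$ satisfy, for all $v\in K$ and all $\gamma$:
\begin{enumerate}
\item[(a)] $\rho_{h,v,\gamma}\in C^{k+1}(\R^m)$ and $\norm{\rho_{h,v,\gamma}}_{k+1,\R^m}\le A$;
\item[(b)] $\norm{\beta_{h,v,\gamma}-\rho_{h,v,\gamma}\circ\Phi}_k\le h^{N+\kappa+1}$;
\item[(c)] if $\rho_{h,v,\gamma}(z)\ne0$, then $|v-\pi\hat x(z)|_\infty\le2h$ for some $\pi\in G$.
\end{enumerate}
Indeed, Lemma~\ref{lem:decoder}(ii) with small $\delta$ gives (a) and (b). If $\rho_{h,v,\gamma}(z)\ne0$, it also gives $x'\in K_1$ with $|x'-v|_\infty\le h$ and $|\Phi(x')-z|\le\delta$. Then $|\Phi(x')-\Phi(\hat x(z))|\le2\delta$. By (E1) and compactness, the inverse map $\Phi(K_1)\to K_1/G$ is uniformly continuous. This gives (c) for small $\delta$.

By Lemma~\ref{lem:decoder}(i) and (S1), these conditions define a semialgebraic set of triples $(h,\mathbf r,A)$. Choose $\mathbf r(h)$ and $A(h)$ by (S2). Then $\rho_{h,v,\gamma}(z)$ is semialgebraic in $(h,v,z)$, and $A(h)$ grows at most polynomially in $1/h$ by (S3).

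Now let $h=2^{-b}$ and define
\begin{equation}\label{eq:rhostar}
\rho^*=\sum_{v\in\Gamma_h}\sum_\gamma F(v^\circ+h\gamma)\,\rho_{h,v,\gamma}.
\end{equation}
The sum has $O(h^{-N})$ terms. So there is an integer $c\ge1$, independent of $h$ and $F$, such that for large $b$ we have $A(h)\le h^{-c}$ and
\begin{equation}\label{eq:star}
\norm{\rho^*}_{k+1,\R^m}\le h^{-c},\qquad\norm{\rho^*\circ\Phi-\Sym Q_hF}_k\le Ch^{\kappa+1}.
\end{equation}
Put $\tau=h^{c+\kappa+1}$.

\emph{Step 2: evaluating $\rho^*$ on $\Omega'\cap\tau\Z^m$.} Given $z$ in this grid, Lemma~\ref{lem:bisect} computes $q=h\lfloor\hat x(z)/h\rfloor$, coordinate by coordinate. List the points $\pi q+he$, with $\pi\in G$ and $e\in\{-3,\dots,3\}^N$, in a fixed order as $v_1,\dots,v_I$, where $I=7^Nn!$. By (c), the list contains every $v$ that contributes to $\rho^*(z)$. Let $w_{i,\gamma}=\rho_{h,v_i,\gamma}(z)$ if $v_i$ lies in $K$ and differs from $v_1,\dots,v_{i-1}$. Otherwise let $w_{i,\gamma}=0$. Then
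\[
\rho^*(z)=\sum_{i=1}^I\sum_\gamma w_{i,\gamma}\,F(v_i^\circ+h\gamma).
\]
This sum has $O(1)$ terms. Each point $v_i^\circ+h\gamma$ lies in $\Gamma_h$ and is obtained from $q$ by affine maps and clipping. Each $w_{i,\gamma}$ is a fixed semialgebraic function of $(h,q,z)$, bounded by $h^{-c}$, and its arguments are dyadic numbers with $O(b)$ bits. We compute the weights by Lemma~\ref{lem:bisect} and the products by (N2), with a sufficiently large multiple of $b$ as the precision. The result is a ReLU network $H$ of width $O(W)$ and depth $O(L+b^2)$ with $|H-\rho^*|\le\tau^{k+1}$ on the grid.

\emph{Step 3: assembling the network.} Apply Lemma~\ref{lem:smooth} to $h^c\rho^*$ and $h^cH$, and rescale. This gives a decoder $\rho$ of the required size with $\norm{\rho-\rho^*}_{k,\Omega}\le Ch^{-c}\tau$. By (N1)--(N3), there is an encoder $\phi_h$ of the required size within $\tau$ of $\phi$ in $\norm{\cdot}_{k,[0,1]^d}$. It does not depend on $F$. For large $b$, its pooled map $\Phi_h$ sends $K$ into the interior of $\Omega$, and $\norm{\Phi_h}_k=O(1)$. Write
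\[
\rho\circ\Phi_h-\rho^*\circ\Phi=(\rho-\rho^*)\circ\Phi_h+(\rho^*\circ\Phi_h-\rho^*\circ\Phi).
\]
The first term has norm at most $Ch^{-c}\tau$, by the chain rule or, for ReLU, by multiplying Lipschitz constants. The second has norm at most $C\norm{\rho^*}_{k+1,\R^m}\norm{\Phi_h-\Phi}_k\le Ch^{-c}\tau$. Together with \eqref{eq:star}, the total error is at most $Ch^{\kappa+1}\le h^\kappa$ for large $b$.
\end{proof}

We now use the following case of \cite[Theorem 1]{siegel}: for $f\in W^{s,\infty}([0,1]^l)$, understood as a H\"older space for noninteger $s$, there is a ReLU network $F$ of width $25l+31$ and depth $L$ with
\begin{equation}\label{eq:siegel}
\sup_{[0,1]^l}|f-F|\le C\norm{f}_{W^{s,\infty}}L^{-2s/l}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h=2^{-b}$. By \eqref{eq:siegel}, some $F$ of width $O(1)$ and depth $O(h^{-N/2})$ satisfies $|F-f|\le h^s$ on $K$. In \eqref{eq:quasi}, take $\Pi$ to be the Taylor polynomial of $f$ of degree $p$ at $x$. This gives $\norm{Q_hF-f}_j\le Ch^{s-j}$ for $j\le k$. Since $f$ is invariant, the same bounds hold for $\Sym Q_hF$. Proposition~\ref{prop:transfer} with $\kappa=\lceil s\rceil$ yields a pooled network with $\norm{g-f}_j\le Ch^{s-j}$ and $O(h^{-N/2}+b^2)=O(h^{-N/2})$ parameters. Its encoder has $O(b)$ parameters and is independent of $f$. Finally, take $h$ between $C_1P^{-2/N}$ and $2C_1P^{-2/N}$, with $C_1$ large enough.
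\end{proof}

\section{Optimality and Application}\label{sec:opt}
\subsection{Latent Dimension}
In this subsection, $\phi$ and $m$ are again arbitrary. The nonlinear terms in the Taylor expansion of a $C^k$ decoder contribute only to $\mm_x^2$. Hence
\begin{equation}\label{eq:chain}
[\rho\circ\Phi]_x=\sum_{i=1}^m\partial_i\rho(\Phi(x))\,[\Phi_i]_x .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
(b) Let all nodes of $x$ lie at the center of $[0,1]^d$. By Lemma~\ref{lem:jets}, $\mm_x/\mm_x^2$ has dimension $D_n=J$. The classes of functions in $\F^s$ contain a ball around $0$, because $\F^s$ contains all small combinations of the $\mu_{1,\alpha}$. For fixed $\phi$, the classes \eqref{eq:chain} lie in a proper subspace. Some point of the ball is at a distance from that subspace which is bounded below independently of $\phi$. Since $|[u]_x|\le C\norm{u}_k$, the claim follows.

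(a) By padding with zeros, assume $m=J-1$. Use the extremal cluster pattern of Lemma~\ref{lem:jets}, which has $\ell=\lceil n/k\rceil\ge2$ clusters. Choose disjoint sets $Y_1,\dots,Y_\ell\subset(0,1)^d$ of $T$ points each. Placing cluster $a$ at a point of $Y_a$, for each $a$, gives a set $X$ of $T^\ell$ configurations in distinct orbits. Consider the vector
\[
\big([\rho\circ\Phi]_x\big)_{x\in X}\in\R^{JT^\ell}.
\]
By \eqref{eq:class} and \eqref{eq:chain}, it is a fixed polynomial function of the $mT^\ell$ numbers $\partial_i\rho(\Phi(x))$ and the $m\ell TD_k$ derivatives of $\phi$ of orders $1,\dots,k$ on $\bigcup_aY_a$. Since $\ell\ge2$, we can fix $T$ with
\[
mT^\ell+m\ell TD_k<JT^\ell .
\]
By (S4), all these vectors lie in a closed set $\mathcal Z$ of dimension less than $JT^\ell$.

Choose a vector outside $\mathcal Z$, and represent its entries by jets in $\mathcal J_x$, $x\in X$. Transport each jet to the orbit of $x$, which is consistent because the jet is $G_x$-invariant. Hermite interpolation followed by $\Sym$ gives an invariant polynomial $f$ with these jets. Its vector has positive distance from $\mathcal Z$, so $\norm{f-\rho\circ\Phi}_k\ge c$ for all $C^k$ maps $\phi,\rho$. After scaling, $f\in\F^s$.

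It remains to treat locally Lipschitz maps when $k=1$. Here all clusters are single nodes, and $[u]_x=\nabla u(x)$. Let $g=\rho\circ\Phi$. By the theorems of Rademacher and Fubini, almost every perturbation of the $nT$ points has the following properties: $\phi$ is differentiable at each point, and at each $x\in X$, $g$ is differentiable with $|\nabla(f-g)(x)|_\infty\le\norm{f-g}_1$. Since $\rho$ is locally Lipschitz, $\nabla g(x)$ annihilates the kernel of $D\Phi(x)$. So \eqref{eq:chain} holds with some real coefficients in place of $\partial_i\rho$, and the vector of $g$ lies in the same set $\mathcal Z$. The vector of $f$ depends continuously on the perturbation. Letting the perturbation tend to zero completes the proof.
\end{proof}

\subsection{Number of Parameters}
We adapt the VC-dimension method used in \cite{yarotsky,yyx,siegel}. By \cite{gj}, a class of sets with $P$ real parameters, whose membership test takes $t$ arithmetic operations and comparisons, has VC-dimension $O(Pt)$.

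\begin{proof}[Proof of Theorem~\ref{thm:size}]
Interpret $\partial_1^jg$ as a right derivative, which changes it only on a null set. It can be computed with $O(P)$ operations by propagating one-sided Taylor expansions of order $j$ through the network. At each neuron, the first nonzero coefficient determines the active branch; if there is none, the output expansion is zero. So for each architecture, the sets $\{\partial_1^jg>0\}$ have VC-dimension at most $V=\lceil CP^2\rceil$. There are at most $4^P$ architectures. By Sauer's lemma, they produce at most $4^P(eT/V)^V$ sign patterns on any $T\ge V$ points.

Divide $K$ into cubes of side $h=1/\lceil C_1P^{2/N}\rceil$, with $C_1$ large. Call a cube \emph{free} if its $n$ factors in $[0,1]^d$ are distinct. The other cubes have total measure at most $\binom n2h^d\le0.01$. The free cubes form $T\ge0.99h^{-N}/n!$ orbits of size $n!$. Partition them into $n!$ families, each containing one cube from every orbit.

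Let $\omega(t)=\prod_i\exp(-1/(t_i(1-t_i)))$ on $(0,1)^N$, extended by zero. Choose $c_1>0$ such that $|\partial_1^j\omega|>c_1$ on a set of measure at least $0.99$. Give the orbits independent uniform signs $\varepsilon_{Gv}$, and put
\[
f(x)=c_0h^s\sum_v\varepsilon_{Gv}\,\omega\big((x-v)/h\big),
\]
where $v$ runs over the lower corners of the free cubes. For a small constant $c_0$, we have $f\in\F^s$.

A family and an offset $t\in(0,1)^N$ determine $T$ points $v+ht$. Call this pair \emph{lucky} if $\partial_1^j\omega(t)\neq0$ and some network matches the sign of $\partial_1^jf$ at more than $0.6T$ of the points. By Hoeffding's inequality, this has probability at most $4^P(eT/V)^Ve^{-T/50}$, which is at most $0.01$ for large $C_1$. By Fubini's theorem, we can fix the signs so that the lucky pairs account for measure at most $0.01$ in $K$. For every $g$, the set where $|\partial_1^j(f-g)|\le c_0c_1h^{s-j}$ then has measure at most $0.6+3\cdot0.01<2/3$.
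\end{proof}

\subsection{Max-Flow Learning}
Following \cite[Section 3]{yzh}, let $\xi_1,\dots,\xi_n\in[0,1]^d$ be relays, and fix a source $\xi_0$ and a destination $\xi_{n+1}$ in the same cube. The max-flow is
\[
\mathcal C(x)=\min_{S}\sum_{i\in S,\;j\notin S}f_{\rm cap}(\xi_i,\xi_j),
\]
where $S$ runs over the sets of indices containing $0$ but not $n+1$. It is invariant, but it can have kinks where the minimum cut changes. Proposition~\ref{prop:transfer} still applies, and it lets us exploit the pairwise structure.

\begin{corollary}
Fix $f_{\rm cap}:\R^{2d}\to\R$ with Lipschitz gradient. For all large $P$, there is a pooled ReLU network $g$, and likewise a pooled GELU network, with at most $P$ parameters and latent dimension at most $2nd+1$, such that
\[
\sup_K|g-\mathcal C|+\int_K|\nabla g-\nabla\mathcal C|\le CP^{-1/d}.
\]
\end{corollary}
\begin{proof}
Take $k=p=1$ and $h=2^{-b}$. By \eqref{eq:siegel} with $l=2d$ and $s=2$, a ReLU network of width $O(1)$ and depth $O(h^{-d})$ approximates $f_{\rm cap}$ within $h^2$. Sums and minima are computed exactly, so some $F$ of the same order of size has $|F-\mathcal C|\le Ch^2$ on $K$. By \eqref{eq:quasi} and Proposition~\ref{prop:transfer}, a pooled network with $O(h^{-d})$ parameters satisfies $\norm{g-\Sym Q_h\mathcal C}_1\le Ch$. Since $\mathcal C$ is invariant, it remains to bound both errors of $Q_h\mathcal C$ by $Ch$. The value bound follows from \eqref{eq:quasi}, as $\mathcal C$ is Lipschitz on $K$.

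For a large constant $\lambda$, the function $u=\mathcal C-\lambda|x|^2$ is a minimum of concave functions, hence concave on $\R^N$. The quadratic term contributes $O(h)$ to the gradient error by \eqref{eq:quasi}. Let $u$ be differentiable at $x$, with affine tangent $\Pi$. Then $\Pi-u$ is nonnegative and convex, so its maximum on $x+[-2h,2h]^N$ is attained at a vertex. By \eqref{eq:quasi},
\[
|\nabla Q_hu(x)-\nabla u(x)|\le\frac Ch\sum_{e\in\{\pm1\}^N}\big(2u(x)-u(x+2he)-u(x-2he)\big).
\]
Each summand has the form $\Delta(x-2he)-\Delta(x)$, where $\Delta(x)=u(x+2he)-u(x)=O(h)$. The cubes $K$ and $K-2he$ differ by a set of measure $O(h)$, so the summand has integral $O(h^2)$ over $K$. Taking $h$ of order $P^{-1/d}$ completes the proof.
\end{proof}

In the plane, Markov's inequality now shows that $O((\epsilon\delta)^{-2})$ parameters give value error $\epsilon$ everywhere and gradient error $\epsilon$ outside a set of measure $\delta$. The number of relays affects only the constant.

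\section{Conclusion}\label{sec:conclusion}
We have shown that sum-pooled networks approximate invariant functions and their derivatives on the whole domain, at a rate that no ReLU or RePU network improves. The latent dimension needed for this is governed by clusters of $k$ coinciding nodes. It is of order $nd$ for gradients, but of order $nd^2$ already for Hessians.

Several limitations remain. The latent dimension is in general determined only up to $nd+1$, and its lower bound does not cover networks that pass messages before pooling. For GELU, we have no matching lower bound on the number of parameters. Our constants depend on $n$ and $d$ and are not explicit, and the weights are not bounded. The depth grows with the accuracy, whereas the construction in \cite{yzh} has fixed depth. Finally, as in \cite{yzh}, the results establish that good networks exist; they do not show that training on values finds them.

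\end{document}
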